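# Directional Derivatives of Arbitrary Order in Convex Piecewise Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider directional derivatives of arbitrary order along polynomial curves. For a convex, piecewise $C^k$ function on $\mathbb R^n$, they characterize the strict minimizers of order $k$, for every $k$. Already for $k=3$, neither convexity nor piecewise smoothness can be omitted. For convex piecewise polynomials of degree at most $d$ with a unique minimizer, the possible orders of growth are exactly the products of $n$ integers from $\{1,\dots,d\}$. It follows that consistent systems of convex polynomial inequalities of degree at most $d$ have, on bounded sets, an error bound with exponent $d^{-n}$. This exponent is sharp for even $d$.

**Key Words.** Higher-order directional derivatives, optimality conditions, convex piecewise smooth functions, Łojasiewicz exponents, error bounds.

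## 1. Directional Derivatives of Arbitrary Order

Let $f$ be a real function which is Lipschitz continuous near $\bar x\in\mathbb R^n$. For $z_1,z_2,\ldots\in\mathbb R^n$, define recursively

$$
f^{(j)}(\bar x;z_1,\dots,z_j):=\lim_{t\to0^+}t^{-j}\Big[f(\bar x+tz_1+\dots+t^jz_j)-f(\bar x)-\sum_{i=1}^{j-1}t^if^{(i)}(\bar x;z_1,\dots,z_i)\Big].\tag{1}
$$

For $j=2$, this is the curved second directional derivative of Ben-Tal and Zowe (Refs. 1 and 2).

We call $f$ *piecewise $C^k$* if there are finitely many $C^k$ functions $f_1,\dots,f_r$, the pieces, with $f(x)\in\{f_1(x),\dots,f_r(x)\}$ for all $x$ near $\bar x$. This class contains the $l_1$-functions, max-functions, and exact penalty functions with $C^k$ data. The pieces of a convex $f$ need not be convex, and nothing is assumed about the regions where they are active.

Piecewise polynomials are defined in the same way. They are semialgebraic on a ball, since they agree with a single piece on every connected set where the differences of the pieces have constant signs.

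If $f$ is piecewise $C^k$, the Taylor polynomials $P_i$ of the pieces satisfy

$$
\min_i|f(\bar x+x)-P_i(x)|=o(\|x\|^k).\tag{2}
$$

Put $\gamma(t)=tz_1+\dots+t^kz_k$. By (2), $f(\bar x+\gamma(t))$ is within $o(t^k)$ of one of finitely many polynomials in $t$ of degree at most $k$. Two distinct ones differ by at least $ct^k$ for some $c>0$. By continuity, the same polynomial therefore serves for all small $t>0$. By Lipschitz continuity, its $j$th coefficient does not depend on $z_{j+1},\dots,z_k$. Hence, the limits (1) exist for $j\le k$, and

$$
f(\bar x+\gamma(t))=f(\bar x)+\sum_{j=1}^kt^jf^{(j)}(\bar x;z_1,\dots,z_j)+o(t^k).\tag{3}
$$

For real $k\ge1$, the point $\bar x$ is a *strict minimizer of order $k$* if, for some $c>0$,

$$
f(x)\ge f(\bar x)+c\|x-\bar x\|^k,\quad\text{for all $x$ near }\bar x.\tag{4}
$$

The question is whether the derivatives (1), each of which sees a single curve, can decide (4).

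Ben-Tal and Zowe obtained sufficient conditions of first order for Lipschitz functions and of second order for sums of max-type functions. The second-order theory has since been extended to matrix problems; see Bonnans, Cominetti, and Shapiro (Ref. 3) and Mohammadi and Sarabi (Ref. 4). At higher orders, curves give necessary conditions; see Hoffmann and Kornstaedt (Ref. 5) and Cartis, Gould, and Toint (Ref. 6). Studniarski (Ref. 7) characterizes (4) for every order, but by lower limits over all ways of approaching a direction. For a single smooth convex function, halflines suffice; see Schulz (Ref. 8) and, for a complex analogue, McNeal (Ref. 9).

The necessary condition in Section 2 is standard. Our main result, Theorem 3.1, says that it is sufficient at every order for convex piecewise smooth functions. Theorem 3.2 adds convex piecewise polynomial constraints, without a constraint qualification. For maxima of smooth convex functions, Theorem 3.3 reduces the condition to linear algebra and linear programming. In Section 4, the same method determines the possible orders of growth and gives a sharp error bound. To our knowledge, these results are new.

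## 2. Necessary Conditions

A finite sequence is *lexicographically positive* if it has a nonzero entry and its first nonzero entry is positive. Comparing (3) with (4) gives the following theorem.

**Theorem 2.1.** Let $k$ be a positive integer, and let $f$ be piecewise $C^k$. If $\bar x$ is a strict minimizer of order $k$, then

$$
\big(f^{(1)}(\bar x;z_1),\dots,f^{(k)}(\bar x;z_1,\dots,z_k)\big)\text{ is lexicographically positive whenever }z_1\ne0.\tag{5}
$$

For $k=1$ and $k=2$, condition (5) is that of Theorems 3.1 and 3.3 of Ref. 1, respectively. Note that a curve with $z_1\neq 0$ violates (5) if and only if

$$
f(\bar x+\gamma(t))\le f(\bar x)+o(t^k).
$$

**Example 2.1.** Let $N_1,\dots,N_n$ be positive integers with product $\mu$, and put

$$
f(x)=\max\{|x_1|^{N_1}-x_2,\ \dots,\ |x_{n-1}|^{N_{n-1}}-x_n,\ |x_n|^{N_n}\}.
$$

This function is convex, nonnegative, and piecewise polynomial. If $f(x)\le\varepsilon\le1$, then estimating $x_n,x_{n-1},\dots,x_1$ in turn gives $\|x\|\le C\varepsilon^{1/\mu}$. On the other hand,

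$$
f(t,t^{N_1},t^{N_1N_2},\dots)=t^\mu.
$$

Hence, the least order of the minimizer $0$ is $\mu$. Halflines do not reveal this. For $(N_1,N_2)=(2,4)$, the function grows at least like $t^4$ on each of them, whereas $\mu=8$.

## 3. Sufficient Conditions

**Theorem 3.1.** Let $k$ be a positive integer, and let $f$ be convex and piecewise $C^k$ near $\bar x\in\mathbb R^n$. Then, $\bar x$ is a strict minimizer of order $k$ if and only if (5) holds.

If (4) fails, it fails along an arc with fractional exponents. We will move these exponents to integers and show that convexity keeps $f$ small on the way. Passing between orderings of monomials one wall at a time is an idea familiar from the Gröbner walk (Ref. 10). The essential point here is Lemma 3.3, which identifies the walls at which a convex function can become large.

In the next four lemmas, $\bar x=0$, $f$ is convex and nonnegative near $0$, and $f(0)=0$. We assume (2) with a *rational* number $k\ge1$ and polynomials $P_i$ of degree at most $d$, where $d\ge1$. A polynomial attaining the minimum in (2) is called *nearest* at $x$.

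**Lemma 3.1.** Let $S$ be semialgebraic, and suppose that $f(x_\nu)=o(\|x_\nu\|^k)$ for a sequence $0\ne x_\nu\to0$ in $S$. Then, there are linearly independent vectors $v_1,\dots,v_q$, numbers $1=a_1<\dots<a_q$, and an arc $\xi(s)\in S$ such that, as $s\to0^+$,

$$
\xi(s)=\sum_{j=1}^qs^{a_j}(1+o(1))\,v_j,\qquad f(\xi(s))=o(s^k).\tag{6}
$$

**Proof.** Pass to a subsequence along which each quotient $|P_i(x_\nu)|/\|x_\nu\|^k$ converges in $[0,\infty]$. Let $J$ be the set of indices with limit zero. Choose $c>0$ such that all other limits exceed $3c$. Choose $\rho>0$ such that the left side of (2) is less than $(c/2)\|x\|^k$ for $0<\|x\|<\rho$.

Let $Z$ be the semialgebraic set of pairs $(x,\varepsilon)$ with $x\in S$, $0<\|x\|<\rho$, $0\le\varepsilon<c/2$, and

$$
|P_i(x)|\le\varepsilon\|x\|^k\quad(i\in J),\qquad |P_i(x)|\ge3c\|x\|^k\quad(i\notin J).
$$

On $Z$, we have $f(x)<c\|x\|^k$ if a nearest polynomial has its index in $J$, and $f(x)>2c\|x\|^k$ otherwise. The subset $Z_0$ where the first alternative holds is thus a union of connected components of $Z$. Hence, it is semialgebraic (Ref. 11, Theorem 2.4.5). Its closure contains $(0,0)$, and $f(x)\le(\varepsilon+o(1))\|x\|^k$ on $Z_0$.

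By the curve selection lemma (Ref. 11, Proposition 8.1.13), every point in the closure of a semialgebraic set is the initial point of an analytic arc entering that set. We obtain a nonzero arc $\xi(s)=\sum_{\nu\ge1}s^\nu u_\nu$, lying in $S$ for small $s>0$, with $f(\xi(s))=o(\|\xi(s)\|^k)$.

Let $\nu_1<\dots<\nu_q$ be the indices at which $\operatorname{span}\{u_1,\dots,u_\nu\}$ increases. Put $v_j=u_{\nu_j}$ and $a_j=\nu_j/\nu_1$, and replace $s$ by $s^{1/\nu_1}$. This gives (6). $\square$

We now restrict $f$ and the $P_i$ to the span of $v_1,\dots,v_q$ and use coordinates in this basis. Write $x^\alpha=\prod_jx_j^{\alpha_j}$, let $e_j$ be the unit vectors, and put

$$
A=\{\alpha\in\mathbb Z_{\ge0}^q:\ |\alpha|\le d\}\cup\{ke_1\},\qquad|\alpha|=\textstyle\sum_j\alpha_j.
$$

The hyperplanes $(\alpha-\beta)\cdot w=0$, for distinct $\alpha,\beta\in A$, divide the cone

$$
W=\{w:\ 0<w_1<\dots<w_q\}
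$$

into finitely many open convex *chambers*. In a chamber $C$, we say that $\alpha$ *dominates* $\beta$ if $\alpha\cdot w<\beta\cdot w$ on $C$. For $R\ge1$, put

$$
C_R=\{x\in(0,\infty)^q:\ x^\beta<x^\alpha/R\text{ whenever $\alpha$ dominates $\beta$}\}.
$$

This set is nonempty, and it is connected because it is convex in logarithmic coordinates. On $C_R$, the largest coordinate is $x_1$, and $x_1<1/R$. A limit *through $C$* means a limit that is uniform on $C_R$ as $R\to\infty$. We write $x\circ y$ for the componentwise product.

**Lemma 3.2.** Every chamber $C$ is of exactly one of the following two kinds.

(a) *Flat:* $f(x)/x_1^k\to0$ through $C$.

(b) *Steep:* $f(x)/x_j^m\to\kappa$ through $C$, for some $\kappa>0$, some $j$, and some integer $1\le m\le d$ with $mw_j\le kw_1$ on $C$.

If $C$ is flat and $R$ is large, a polynomial which is nearest at a point of $C_R$ contains only monomials $x^\alpha$ with $\alpha\cdot w>kw_1$ on $C$.

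**Proof.** Each nonzero $P_i$ is asymptotic through $C$ to its dominant term $\kappa_ix^{\alpha_i}$. Let $T$ be the set of those dominant terms for which $\alpha_i\cdot w\le kw_1$ on $C$. Given $\varepsilon>0$, (2) shows that, for large $R$, each $x\in C_R$ satisfies

$$
f(x)<\varepsilon x_1^k\qquad\text{or}\qquad|f(x)/\tau(x)-1|<\varepsilon\ \text{ for some }\tau\in T.
$$

The second alternative holds if a nearest polynomial has its dominant term in $T$, and the first holds otherwise.

Every $\tau\in T$ satisfies $|\tau(x)|\ge cx_1^k$ with $c>0$. The quotient of two distinct elements of $T$ is a constant different from $1$, or tends in modulus to $0$ or $\infty$. Thus, for small $\varepsilon$ and large $R$, these $|T|+1$ open conditions exclude one another. By connectedness, one of them holds on all of $C_R$. Since the sets $C_R$ are nested, it remains the same as $\varepsilon\to0$. The first condition gives (a) and the last assertion of the lemma.

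Otherwise, $f(x)/x^\alpha\to\kappa\ne0$ through $C$, with $\kappa x^\alpha\in T$. Here, $\kappa>0$ and $\alpha\ne0$, because $f\ge0=f(0)$. For fixed $y>0$,

$$
f(x\circ y)/x^\alpha\to\kappa y^\alpha\quad\text{through }C.
$$

Hence, $y^\alpha$ is convex on the positive orthant. If $\alpha$ had two positive entries $\alpha_i,\alpha_j$, the corresponding principal minor of the Hessian at $(1,\dots,1)$ would be $\alpha_i\alpha_j(1-\alpha_i-\alpha_j)<0$. Therefore, $\alpha=me_j$. $\square$

**Lemma 3.3.** Let a flat chamber $C$ and a steep chamber $C'$ have a common facet. Then, for some integer $1\le N\le d$, an inequality of one of the forms

$$
Nw_j>kw_1,\qquad\qquad w_l<Nw_j\quad(l\ne j)\tag{7}
$$

holds on $C$ and is reversed on $C'$.

**Proof.** Let $f(x)/x_j^m\to\kappa$ through $C'$, as in Lemma 3.2. If $mw_j>kw_1$ on $C$, we have the first form. So assume that $mw_j\le kw_1$ on both chambers.

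Let $\omega$ be the integer normal of the common facet which has coprime entries and satisfies $\omega\cdot w<0$ on $C$. Choose $w^*\in W$ in this facet and on no other hyperplane. Since $\omega\cdot w^*=0$, the vector $\omega$ has entries of both signs. Put

$$
x(t)=(t^{w_1^*},\dots,t^{w_q^*}),\qquad F_t(y)=t^{-mw_j^*}f(x(t)\circ y),\quad y>0.
$$

Given $R$, the point $x(t)\circ y$ lies in $C'_R$ for all small $t$, provided that $y^\omega$ is small enough. It lies in $C_R$ for all small $t$, provided that $y^\omega$ is large enough. In both cases, $F_t(y)$ stays bounded as $t\to0$.

Choose $l,i$ with $\omega_l>0>\omega_i$. Any $y>0$ is the midpoint of the two points $y\pm\rho(y_ie_i-y_le_l)$. For $\rho<1$ close to $1$, these belong to the two cases just considered. By convexity, the nonnegative functions $F_t$ are pointwise bounded as $t\to0$. Along some sequence $t\to0$, they therefore converge locally uniformly to a finite convex function $F$ on the positive orthant (Ref. 12, Theorem 10.9). Since $x_1^k\le x_j^m$ on $C_R$, we get

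$$
F(y)/y_j^m\to\kappa\ \text{ as }y^\omega\to0,\qquad F(y)/y_j^m\to0\ \text{ as }y^\omega\to\infty.\tag{8}
$$

Next, we show that $F$ is piecewise polynomial. The remainder in (2) does not contribute to the limit, because $mw_j^*\le kw_1^*$. Consider the functions

$$
t^{-mw_j^*}P_i(x(t)\circ y).
$$

Each of them either tends in modulus to infinity outside a proper algebraic set, or converges to a polynomial $Q_i(y)$. Thus, $F(y)$ is one of the values $Q_i(y)$ on a dense set, and by continuity everywhere. The exponents $\alpha$ occurring in $Q_i$ satisfy $\alpha\cdot w^*=mw_j^*$. By the choice of $w^*$, they have the form

$$
\alpha=me_j+\nu\omega,\qquad\nu\in\mathbb Z.\tag{9}
$$

Suppose that $\omega_i<0$ for some $i\ne j$. Let $y_i=s$, and let all other coordinates be $1$. By (8), $F$ becomes a convex function of $s$ with limit $0$ at $s=0$ and limit $\kappa>0$ at infinity. This is impossible, since a convex function bounded at infinity is nonincreasing. Hence,

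$$
\omega_i\ge0\quad(i\ne j),\qquad N:=-\omega_j\ge1,\qquad\sigma:=\sum_{i\ne j}\omega_i\ge1,
$$

and $\nu\ge0$ in (9).

Finally, let $y_j=1$, and let all other coordinates be $s$. Then, $F$ becomes a convex function $\varphi(s)$ with $\varphi(0^+)=\kappa$ and $\varphi(\infty)=0$. Its right derivative at $0$ is therefore negative. For small $s$, it agrees with the restriction of a single $Q_i$, so this restriction has a linear term.

By (9), only the powers $s^{\nu\sigma}$ occur. Thus, $\sigma=1$, and the exponent $me_j+\omega$ occurs in $Q_i$. It follows that $\omega=e_l-Ne_j$ for some $l\ne j$, and that $N\le m\le d$. This is the second form in (7). $\square$

We need a vector that breaks ties between monomials. Choose $0<\delta<1$ with

$$
(\lceil k\rceil-1)(1+\delta)<k.
$$

The function $s\mapsto1+\delta(1-e^{-s})$ is increasing, strictly concave, and positive at $0$. By slightly perturbing its values and tangent lines at the points $a_j$, we get rationally independent numbers

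$$
1<b_1<\dots<b_q<1+\delta
$$

and numbers $\sigma_i>0$, $\tau_i$ with

$$
\sigma_i+\tau_ia_i=b_i,\qquad\sigma_i+\tau_ia_j>b_j\quad(j\ne i).\tag{10}
$$

The vector $b$ lies on none of our hyperplanes. So, if $0<u_1\le\dots\le u_q$, then $u+\varepsilon b$ lies in one chamber $C(u)$ for all small $\varepsilon>0$. Given $R$, the following holds for all sufficiently small $\theta>0$:

$$
\lim_{t\to0^+}\frac{x_j(t)}{t^{u_j}}\in[\theta^{b_j},2\theta^{b_j}]\text{ for all }j\quad\Longrightarrow\quad x(t)\in C(u)_R\text{ for small }t.\tag{11}
$$

Indeed, if $\alpha$ dominates $\beta$, then either $(\beta-\alpha)\cdot u>0$, or $(\beta-\alpha)\cdot u=0$ and $(\beta-\alpha)\cdot b>0$.

**Lemma 3.4.** Suppose that (6) holds. Let $p_1,\dots,p_q$ be integers such that $p_1=1$, $p_j\ge a_j$ for all $j$, and

$$
a_l\le Na_j\ \text{ implies }\ p_l\le Np_j,\qquad\text{for all }l,j\text{ and }N=1,\dots,d.\tag{12}
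$$

Then, for all sufficiently small $\theta>0$, the polynomial curve

$$
\eta(t)=\sum_{j=1}^q\theta^{b_j}t^{p_j}v_j
$$

satisfies $\eta'(0)\ne0$ and $f(\eta(t))=o(t^k)$.

**Proof.** We first show that $C(a)$ is flat. For small $\theta$, we have $\sum_i\theta^{\sigma_i}\le1$. Put

$$
x(t)=\sum_{i=1}^q\theta^{\sigma_i}\xi(\theta^{\tau_i}t).
$$

Convexity and $f(0)=0$ give $f(x(t))=o(t^k)$. By (10), for small $\theta$,

$$
\lim_{t\to0^+}x_j(t)/t^{a_j}=\sum_i\theta^{\sigma_i+\tau_ia_j}\in[\theta^{b_j},2\theta^{b_j}].
$$

If $C(a)$ were steep, (11) would give $f(x(t))\ge(\kappa/2)x_1(t)^k$ for small $\theta$ and then small $t$. This contradicts $f(x(t))=o(t^k)$.

By (12) with $N=1$, the $p_j$ are nondecreasing, so $C(p)$ is defined. Suppose that it is steep. Join $C(a)$ to $C(p)$ by a segment which meets the hyperplanes one at a time. Somewhere, the segment passes from a flat chamber to a steep one. It crosses each hyperplane at most once. By Lemma 3.3, one of the inequalities (7) therefore holds at $a+\varepsilon b$ and fails at $p+\varepsilon b$, for all small $\varepsilon>0$.

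For the first form, this contradicts $p_j\ge a_j$ and $p_1=a_1$. For the second form, we get $a_l\le Na_j$, and thus $p_l\le Np_j$. We also have $b_l<Nb_j$. If $N\ge2$, this follows from $1<b_l,b_j<2$; if $N=1$, it follows from $l<j$. So the inequality does hold at $p+\varepsilon b$, a contradiction. Hence, $C(p)$ is flat.

By (11) and the last assertion of Lemma 3.2, $f(\eta(t))$ is bounded by $o(t^k)$ plus a multiple of a sum of monomials $\eta(t)^\alpha$ with

$$
\alpha\cdot(p+\varepsilon b)>k(1+\varepsilon b_1),\quad\text{for all small }\varepsilon>0.
$$

For these exponents, $\alpha\cdot p\ge k$. Suppose that $\alpha\cdot p=k$. Then, $\alpha\cdot b>kb_1$, and in particular $\alpha\ne ke_1$. Since $p_j>1$ for $j>1$, we get $|\alpha|<k$. But then

$$
\alpha\cdot b\le(\lceil k\rceil-1)(1+\delta)<kb_1,
$$

a contradiction. Thus, $\alpha\cdot p>k$, and $f(\eta(t))=o(t^k)$. Finally, $\eta'(0)=\theta^{b_1}v_1\ne0$. $\square$

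**Proof of Theorem 3.1.** Necessity is Theorem 2.1. For sufficiency, let $\bar x=0$ and $f(0)=0$, and suppose that (4) fails. Then, Lemma 3.1 applies to $f_+=\max\{f,0\}$ with $S=\mathbb R^n$. The integers $p_j=\lceil a_j\rceil$ satisfy (12). Lemma 3.4 gives a polynomial curve with $\eta'(0)\ne0$ and $f(\eta(t))\le o(t^k)$. Deleting its terms of degree greater than $k$ changes $f$ by $O(t^{k+1})$. The resulting curve violates (5). $\square$

The curve $\eta$ can be chosen for several functions at once. This allows constraints, and no constraint qualification is needed.

**Theorem 3.2.** Let $f$ be as in Theorem 3.1. Let $g$ be convex and piecewise polynomial, and let $\bar x\in S=\{x:g(x)\le0\}$. Then, the inequality in (4) holds on $S$ near $\bar x$, for some $c>0$, if and only if (5) holds for the first $k$ coefficients of every polynomial curve which starts at $\bar x$ and stays in $S$ for small $t>0$.

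**Proof.** Necessity follows from (3). For sufficiency, let $\bar x=0$ and $f(0)=0$, and suppose that the growth condition fails on $S$. Lemma 3.1, applied to $f_+$ and $S$, gives an arc $\xi$ on which $g_+=\max\{g,0\}$ vanishes.

Put $p_j=\lceil a_j\rceil$ and $k'=d'p_q$, where $d'\ge1$ bounds the degrees of the pieces of $g$. The function $g_+$ satisfies (2) with zero remainder. Apply Lemma 3.4 to $f_+$ with exponent $k$ and to $g_+$ with exponent $k'$, taking $\delta$ and $\theta$ small enough for both. We obtain

$$
f(\eta(t))\le o(t^k),\qquad g_+(\eta(t))=o(t^{k'}).
$$

For small $t$, $g_+(\eta(t))$ is a polynomial of degree at most $k'$, so it vanishes. Thus, $\eta$ is feasible and violates (5). $\square$

When the pieces themselves are convex, the curves can be eliminated from (5). Let $f=\max_{i\in I}g_i$, where $I$ is finite and the $g_i$ are convex and $C^k$. After discarding inactive indices, assume that $g_i(\bar x)=f(\bar x)$ for all $i$. Put

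$$
\ell_i=g_i'(\bar x),\qquad r_i(x)=g_i(\bar x+x)-g_i(\bar x)-\ell_ix\ge0,
$$

$$
L_i^m=\{h:\ r_i(th)=o(t^m)\},\qquad0\le m\le k.
$$

Each $L_i^m$ is a convex cone. It is symmetric by Taylor's formula, and hence a subspace. Note that $L_i^0=L_i^1=\mathbb R^n$. Define polyhedral cones $K_s$ and index sets $I_s$ recursively, for $s=1,\dots,k$, by

$$
K_s=\{h:\ \ell_ih\le0\text{ for }i\in I,\ \text{ and }h\in L_i^m\text{ for }2\le m\le s,\ i\in I_{\lfloor s/m\rfloor}\},
$$

$$
I_s=\{i\in I:\ \ell_i=0\text{ on }K_s\}.
$$

For quadratic $g_i$, a reduction of this kind underlies the degree of singularity of Wang and Pang (Ref. 13).

**Theorem 3.3.** Let $f$ be a maximum of finitely many convex $C^k$ functions, as above. Then, $\bar x$ is a strict minimizer of order $k$ if and only if $K_k=\{0\}$.

**Proof.** Let $\bar x=0$ and $f(0)=0$. For $\gamma(t)=\sum_{p=1}^kt^pz_p$ and integers $0\le s\le k$, we claim that

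$$
r_i(\gamma(t))=o(t^s)\quad\Longleftrightarrow\quad z_p\in L_i^{\lfloor s/p\rfloor}\text{ for all }p.\tag{13}
$$

By Taylor's formula, the condition on $z_p$ is equivalent to $r_i(t^pz_p)=o(t^s)$. The implication from right to left now follows from

$$
r_i(\gamma(t))\le k^{-1}\sum_pr_i(kt^pz_p).
$$

Conversely, the left side and convexity give $r_i(\sum_pc_pt^pz_p)=o(t^s)$ for all $c$ in the convex hull of the points $(\sigma,\sigma^2,\dots,\sigma^k)$, $0\le\sigma\le1$. This hull has interior points. The Taylor coefficients in $t$ up to order $s$ are polynomials in $c$, so they vanish identically. Taking $c=e_p$ proves (13).

By Theorem 3.1, it remains to show that (5) fails exactly when $K_k\ne\{0\}$.

Suppose that $z_1\ne0$ and $f(\gamma(t))\le o(t^k)$. We show, by downward induction on $p$, that

$$
\gamma_p(t):=tz_1+\dots+t^pz_p\in K_{\lfloor k/p\rfloor},\quad\text{for small }t>0.
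$$

Since $\ell_i\gamma(t)\le o(t^k)$, the first nonzero number among $\ell_iz_1,\dots,\ell_iz_k$, if any, is negative. Thus, $\ell_i\gamma_p(t)\le0$ for small $t$.

Now, let $m\ge2$, $mp\le k$, and $i\in I_{\lfloor k/(mp)\rfloor}$. By the induction hypothesis, $\ell_i$ vanishes on $z_1,\dots,z_{mp}$. Hence, $r_i(\gamma(t))=o(t^{mp})$, and (13) gives $z_1,\dots,z_p\in L_i^m$. Since $\lfloor\lfloor k/p\rfloor/m\rfloor=\lfloor k/(mp)\rfloor$, the induction is complete. For $p=1$, we get $0\ne z_1\in K_k$.

Conversely, let $K_k\ne\{0\}$. Choose $z_p$ in the relative interior of $K_{\lfloor k/p\rfloor}$, with $z_1\ne0$. For $i\in I$, let $p_i$ be the least $p\le k$ with $i\notin I_{\lfloor k/p\rfloor}$. Put $p_i=k+1$ if there is none. Then, $\ell_iz_p=0$ for $p<p_i$, and $\ell_iz_{p_i}<0$ if $p_i\le k$.

By the definition of the cones, $z_p\in L_i^m$ whenever $mp<p_i$. So (13) gives $r_i(\theta\gamma(t))=o(t^{p_i-1})$ for every $\theta>0$. If $p_i=k+1$, it follows that $g_i(\theta\gamma(t))=o(t^k)$. If $p_i\le k$, Taylor's formula and $r_i'(0)=0$ give

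$$
\lim_{t\to0^+}t^{-p_i}g_i(\theta\gamma(t))=\theta\,\ell_iz_{p_i}+O(\theta^2),
$$

which is negative for small $\theta$. Hence, $\theta\gamma$ violates (5) for small $\theta>0$. $\square$

The subspaces $L_i^m$ can be found by linear algebra. For $m\ge2$, the $m$th Taylor form of $r_i$ is convex on $L_i^{m-1}$, being the limit of $t^{-m}r_i(t\,\cdot)$ there. A finite convex function which vanishes on a line is constant on all parallel lines. Therefore,

$$
L_i^m=\{h\in L_i^{m-1}:\ D^mg_i(\bar x)(h,u,\dots,u)=0\text{ for all }u\in L_i^{m-1}\}.
$$

The sets $I_s$ are found by linear programming.

We close this section with two counterexamples. The first shows that Theorem 3.3 of Ref. 1 has no third-order counterpart without convexity. Admitting curves with a zero of some fixed higher order at $t=0$ does not repair this in all dimensions.

**Example 3.1.** Let $n\ge2$ and

$$
f(x)=\max\big\{|x_2^2-x_1^3|,\ |x_{j+1}^2-x_1x_j|\ \ (2\le j<n)\big\}-x_1^4.
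$$

This is a maximum of polynomials. The origin is not a local minimizer, since $f=-t^4$ on the arc

$$
x_1=t,\qquad x_j=t^{1+2^{1-j}}\quad(j\ge2).
$$

Let $\gamma$ be a polynomial curve vanishing to exact order $e\ge1$ at $t=0$, with $f(\gamma(t))\le o(t^{3e})$. All entries of the maximum are then $o(t^{3e})$. If $\gamma_1$ had order greater than $e$, so would $\gamma_2,\dots,\gamma_n$ in turn. Hence, $\gamma_1$ has order $e$. It follows successively that $\gamma_j$ has order $e(1+2^{1-j})$ for $j\ge2$. Thus, $2^{n-1}$ divides $e$. In particular, $e\ne1$, and (5) holds for $k=3$.

The second example shows that convexity alone is not enough, even for the largest eigenvalue of an affine matrix function. As in tropical semidefinite programming (Ref. 14), it uses $2\times2$ minors to encode inequalities between exponents.

**Example 3.2.** Let $M(x)$, $x\in\mathbb R^4$, be block diagonal with blocks

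$$
\begin{pmatrix}1&x_1\\x_1&x_3\end{pmatrix},\quad
\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix},\quad
\begin{pmatrix}x_2&x_3\\x_3&x_4\end{pmatrix},\quad
\begin{pmatrix}x_2&x_4\\x_4&0\end{pmatrix},
$$

and put $f(x)=\lambda_{\max}(-M(x))$. Then, $f$ is convex and $f\ge0=f(0)$. The derivatives (1) exist, because the eigenvalues of an analytic curve of symmetric matrices can be chosen analytic, by Rellich's theorem. Inspection of the blocks gives

$$
f(t,t^{3/2},t^2,t^{5/2})\le t^{7/2}.
$$

Hence, the origin is not a strict minimizer of order $3$.

Now, let $\gamma$ be a polynomial curve with $\gamma(0)=0$ and $f(\gamma(t))\le t^3$ for arbitrarily small $t>0$. Let $m_j$ be the minimum of $3$ and the order of $\gamma_j$. The determinants of the blocks of $M(\gamma(t))+t^3I$ give

$$
2m_1\ge m_3,\quad2m_2\ge m_1+m_3,\quad2m_3\ge m_2+m_4,\quad2m_4\ge m_2+3.
$$

Since the $m_j$ are positive integers, we obtain in turn

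$$
m_4\ge2,\quad m_3\ge2,\quad m_2\ge2,\quad m_4=3,\quad m_3=3,\quad m_1\ge2.
$$

Thus, $\gamma'(0)=0$, and (5) holds for $k=3$.

## 4. Orders of Growth and Error Bounds

Kollár (Ref. 15) showed that a strict local minimizer of a maximum of polynomials of degree at most $d$ has order at most $B_{n-1}d^n$, where $B_m=\binom{m}{\lfloor m/2\rfloor}$. In the convex case, we can list the orders that occur, for all piecewise polynomials. Put

$$
D(n,d)=\{N_1N_2\cdots N_n:\ N_i\in\{1,\dots,d\}\},\qquad D(0,d)=\{1\}.
$$

**Theorem 4.1.** Let $f$ be convex near $\bar x\in\mathbb R^n$.

(a) If $f$ is piecewise $C^\infty$ and $\bar x$ is a strict minimizer of some order, then there is a least such order, and it is an integer.

(b) If $f$ is piecewise polynomial of degree at most $d$ and $\bar x$ is its only minimizer, then a least order exists and belongs to $D(n,d)$. In particular, it is at most $d^n$. Every element of $D(n,d)$ occurs.

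**Proof.** Let $\bar x=0$ and $f(0)=0$. In case (b), $f$ is semialgebraic with an isolated zero. So (4) holds for some order, by the Łojasiewicz inequality (Ref. 11, Corollary 2.6.7). Let $E$ be the set of positive integers in case (a), and let $E=D(n,d)$ in case (b).

Let $1\le k<k'$ be rational, and suppose that (4) holds for $k'$ but not for $k$. We claim that

$$
E\cap(k,k']\ne\emptyset.\tag{14}
$$

In case (a), use Taylor polynomials of degree $d=\lceil k'\rceil$. In both cases, (2) then holds for $k$ and for $k'$.

Take an arc as in (6). Put $p_1=1$. For $l\ge2$, define

$$
p_l=\min\{Np_j:\ j<l,\ N\in\{1,\dots,d\},\ a_l\le Na_j\},
$$

if this set is nonempty. Otherwise, let $p_l$ be any integer exceeding $k'$, $a_l$, and $p_{l-1}$.

By induction, $p_l\ge a_l$. We also have $p_l\ge p_{l-1}$, because any pair $(N,j)$ with $j<l-1$ that competes for $p_l$ competes for $p_{l-1}$ as well. Hence, (12) holds, by definition for $j<l$ and by monotonicity for $j\ge l$. Moreover, each $p_l$ either exceeds $k'$ or belongs to $D(l-1,d)$.

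Lemma 3.4 gives $f(\eta(t))=o(t^k)$ for all small $\theta$. Now, form the chambers with $k'$ in place of $k$. The same vector $b$ can be used in (11), since its entries are rationally independent. As (4) holds for $k'$, the chamber $C(p)$ is now steep. By Lemma 3.2 and (11), there are $j$ and $m\le d$ such that $mp_j\le k'$ and, for small $\theta$,

$$
f(\eta(t))\ge c\,t^{mp_j},\quad\text{for some $c>0$ and all small }t.
$$

Thus, $k<mp_j\le k'$, and $mp_j\in D(n,d)$. This proves (14).

Let $\mu$ be the infimum of the orders. If $\mu>1$, let $k\uparrow\mu$ and $k'\downarrow\mu$ in (14) to get $\mu\in E$. If $\mu=1$, this is trivially true. If (4) failed for $\mu$ itself, then (14) would place an integer in $(\mu,\mu+1/2]$. Hence, the infimum is attained. Finally, Example 2.1 realizes every element of $D(n,d)$. $\square$

We apply this to convex polynomial inequalities of degree at most $d$, whose solution set need not be a point. The quadratic case was settled by Wang and Pang (Ref. 13). For general $d$, Borwein, Li, and Yao (Ref. 16) proved a local error bound with exponent $1/\mu$, where

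$$
\mu=\min\Big\{\tfrac12\big[(2d-1)^n+1\big],\ B_{n-1}d^n\Big\},
$$

and used it to estimate the convergence rate of cyclic projections. The next theorem replaces this number by $d^n$.

**Theorem 4.2.** Let $g_1,\dots,g_r$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge1$. Put $f=\max\{0,g_1,\dots,g_r\}$. Suppose that $S=\{x:f(x)=0\}$ is nonempty and has dimension $s$. Then, there is $\mu\in D(n-s,d)$ such that, for every bounded set $B$ and some $C>0$,

$$
\operatorname{dist}(x,S)\le Cf(x)^{1/\mu},\quad\text{for all }x\in B.\tag{15}
$$

If $s<n$, no exponent larger than $1/\mu$ has this property. In all cases, (15) holds with exponent $d^{-n}$.

**Proof.** Assume that $0$ lies in the relative interior of $S$. Put $L=\operatorname{span}S$ and $Y=L^\perp$. If $s<n$, the restriction of $f$ to $Y$ has $0$ as its only minimizer. Let $\mu\in D(n-s,d)$ be its least order, given by Theorem 4.1. Since $\operatorname{dist}(y,S)=\|y\|$ for $y\in Y$, no larger exponent is possible in (15). If $s=n$, put $\mu=1$.

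Write $x\in B$ as $x=u+y$, with $u\in L$ and $y\in Y$. Fix $\tau\in(0,1)$ so small that, for all $x\in B$, the point $u'=-\tau u/(1-\tau)$ lies in $S$ and the growth estimate on $Y$ applies at $\tau y$. Since $\tau y=\tau x+(1-\tau)u'$, convexity gives

$$
c\|\tau y\|^\mu\le f(\tau y)\le\tau f(x).
$$

Hence, $\|y\|\le C_1f(x)^{1/\mu}$. By Lipschitz continuity and boundedness of $f$ on bounded sets, also $f(u)\le C_2f(x)^{1/\mu}$.

If $g_i(0)=0$, then $g_i$ has a local maximum on $L$ at $0$. Being convex, it vanishes near $0$ in $L$; being a polynomial, it vanishes on $L$. Choose $\delta>0$ with $g_i(0)\le-\delta$ for all other $i$. By convexity, $\delta u/(\delta+f(u))\in S$. Therefore,

$$
\operatorname{dist}(x,S)\le\|y\|+\|u\|f(u)/\delta\le Cf(x)^{1/\mu}.
$$

The last assertion follows because $\mu\le d^n$ and $f$ is bounded on $B$. $\square$

For even $d$, Example 2.1 with $N_1=\dots=N_n=d$ is the familiar system

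$$
x_1^d\le x_2,\quad\dots,\quad x_{n-1}^d\le x_n,\quad x_n^d\le0
$$

of convex polynomial inequalities (compare Refs. 15 and 16). It shows that the exponent $d^{-n}$ cannot be improved.
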